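# The smallest certifiable probabilistic reachable sets of stochastic nonlinear systems with contextual uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the law of a disturbance depends on the state, multi-step probabilistic reachable sets are computed by chaining one-step data. We determine how small such a set can be if its coverage must be guaranteed with finite samples. The data are $N$ independent transitions and initial states. State laws have densities, the environment takes finitely many values, and the data cover the visited contexts up to a known factor. Without a smoothness bound, the optimal volume is the value of a flow problem with capacities proportional to the data law. At every model and sample size, a valid method beats it with at most its failure probability. Randomized polynomial sublevel sets of unrestricted degree attain it asymptotically. If the environment values along the horizon are distinct, one flow is least favourable for all risk levels, and the certifiable risk of a set is a union bound along a tube. For additive disturbances and $\Lambda$-Lipschitz transition laws in dimension $n$, we find a sharp threshold. At models with positive Lipschitz densities on a cube and spare coverage, the optimal volume tends to the flow value if $N\ll\Lambda^{n/2}$, and to the true minimum if $N\gg\Lambda^{n/2}$.

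*Keywords:* probabilistic reachable sets, contextual uncertainties, finite-sample guarantees, minimum-volume sets, network flows.

## 1 Introduction

A probabilistic reachable set contains the future state of an uncertain system with a prescribed probability. It is useful for safety validation when it is small and its probability can be trusted. If the disturbances are independent of the state, recorded disturbances can be propagated through the dynamics to give exact samples of the future state. The scenario approach then provides guarantees that hold for every disturbance law [2], and polynomial level sets provide flexible shapes [3]. Finite-horizon barrier certificates can also be built from disturbance samples [4]; see [5] for a survey.

Shen, Wang, Hashimoto, Wu and Gros [1] consider *contextual* uncertainties, whose law depends on the state and on an environment variable. Their data contain one disturbance for each recorded context, so exact samples of the future state are unavailable. They estimate the conditional density, resample trajectories, and fit a polynomial sublevel set. The constants in their feasibility bound depend on the unknown law. This leaves a question: *what is the least volume that can be certified from such data, with a confidence level that does not depend on the unknown law?*

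Obstructions are known in neighbouring problems. Barber [7] showed that distribution-free confidence intervals for a regression function cannot shrink when the covariate is continuous. Lee and Barber [8] showed that they can shrink once the sample size exceeds the square root of the effective support size. Our lower bound hides information at a fine scale, as do [7,9] and the lower bounds for offline reinforcement learning in [10,11]. Jiang and Huang [12] derive valid policy-value intervals from telescoping identities, and our certificates are of their type. For bounded noise, Huang et al. [6] prove that unrestricted model error rules out sound tubes of finite width. To our knowledge, the optimal size of a multi-step probabilistic reachable set has not been determined in this setting.

This work determines it, assuming densities, a finite environment and a known coverage factor. The contributions are as follows.

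First, the optimal volume at each model is the value of a flow problem (Theorem 1). For a random walk over $k$ steps this value has order $k$, although the true minimum is $O(\sqrt k)$.

Second, when the environment values along the horizon are distinct, the flow problem has a min-cut form and one least favourable law serves all risk levels (Theorem 2). This part follows ideas of Huber and Strassen [13] and Megiddo [14].

Third, for additive disturbances and regular models, we find when a known Lipschitz constant $\Lambda$ starts to help (Theorem 3). Asymptotically it gives no reduction in volume for $N\ll\Lambda^{n/2}$, and it removes the whole gap for $N\gg\Lambda^{n/2}$.

## 2 Problem statement

### 2.1 System description

Fix a horizon $k\ge1$ and consider

$$x_{j+1}=f(x_j,w_j),\qquad j=0,\dots,k-1,$$

where $x_j\in\mathbb R^n$, the disturbance $w_j$ lies in a Borel subset $\mathcal W$ of a Euclidean space, and $f$ is known and continuous. The context is $\xi_j=(x_j,v_j)$, where $v_0,\dots,v_{k-1}$ are given elements of a finite set $\mathscr V$. Given the past, $w_j$ has law $\kappa(\cdot|\xi_j)$. Let $\mu_j$ be the law of $x_j$.

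A *transition* is a triple $z=(x,v,w)$, and its *successor* is $y=f(x,w)$. We write $P(\cdot|\xi)$ for the law of $y$ under $\kappa(\cdot|\xi)$.

A *model* is a triple $\mathcal S=(\mu_0,\nu,\kappa)$, where $\nu$ is the law of the recorded contexts. All three components are unknown. The data are $N$ transitions $z_1,\dots,z_N$ with law $\Pi=\nu\otimes\kappa$ and $N$ initial states with law $\mu_0$, all independent.

**Assumption 1.** The law $\mu_0$, the $x$-marginal of $\nu$, and every $P(\cdot|\xi)$ have Lebesgue densities.

**Assumption 2.** For a known constant $C>k$,

$$\sum_{j=0}^{k-1}\mu_j\otimes\delta_{v_j}\le C\nu .$$

Assumption 2 is a concentrability condition of the kind used in [10,11]. It says that the data reach the contexts that the system visits. Let $\mathfrak M_C$ be the class of models satisfying both assumptions.

**Remark 1.** In [1] the initial state is a given point. That case is obtained by starting the clock one step later and treating the law of the first disturbance as a separate unknown. We then grant the user $N$ draws of that disturbance, which only strengthens the lower bounds.

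### 2.2 Problem formulation

Fix $\alpha,\delta\in(0,1)$. A *procedure* maps the data, and possibly independent random numbers, to a set $\widehat V\subset\mathbb R^n$ whose indicator is jointly measurable. It is *valid* on a class of models if every $\mathcal S$ in the class satisfies

$$\Pr\nolimits_{\mathcal S}\{\mu_k(\widehat V)\ge1-\alpha\}\ge1-\delta .$$

For a law $\mu$ with density $p$, define

$$m_\alpha(\mu):=\min\{\operatorname{vol}V:\mu(V)\ge1-\alpha\}=\max_{t>0}\frac{1-\alpha-\int(p-t)_+}{t}.\tag{1}$$

The second expression follows from $\mu(V)\le\int(p-t)_++t\operatorname{vol}V$, which is an equality when $\{p>t\}\subset V\subset\{p\ge t\}$. It shows that $m_\alpha(\mu)$ is convex, hence continuous, in $\alpha\in(0,1)$.

Below, $|x|$ is the maximum norm on $\mathbb R^n$ and $\|\cdot\|$ is the total variation norm of a measure.

### 2.3 Challenging issue and goals

If the model were known, the answer would be $m_\alpha(\mu_k)$. The difficulty is that no recorded transition starts exactly where another one ends. Joining nearby transitions assumes that the fine position of the state does not matter, and a finite sample may be unable to confirm this. Our goals are

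- to find the least volume attainable by a valid procedure;
- to describe the sets that attain it;
- to find how much data is needed before a smoothness bound restores $m_\alpha(\mu_k)$.

## 3 The proposed algorithm and its optimality

### 3.1 Flows and certificates

A *flow* for $\mathcal S$ is a tuple $Q=(Q_0,\dots,Q_{k-1})$ of probability laws of transitions such that

- $v=v_j$ holds $Q_j$-almost surely;
- $x$ has law $\mu_0$ under $Q_0$;
- the law of $x$ under $Q_{j+1}$ is the law of $y$ under $Q_j$;
- $\sum_jQ_j\le C\Pi$.

Its *terminal law* $\mu^Q$ is the law of $y$ under $Q_{k-1}$. By Assumption 2, the laws of the true transitions form a flow with terminal law $\mu_k$. Define the *flow volume*

$$\Gamma_\alpha(\mathcal S):=\sup_Q m_\alpha(\mu^Q).$$

Let $\lambda$ be the law of $y$ under $\Pi$. Since $\mu^Q\le C\lambda$, all terminal laws have densities, and $m_\alpha(\mu_k)\le\Gamma_\alpha\le m_{\alpha/C}(\lambda)<\infty$.

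A *certificate* is a tuple $h=(h_0,\dots,h_k)$ of bounded Borel functions on $\mathbb R^n$. Put

$$\Delta_j(z):=\mathbb 1\{v=v_j\}\big(h_j(x)-h_{j+1}(y)\big),$$

$$B(h):=\int h_0\,d\mu_0-C\int\max\{0,\Delta_0,\dots,\Delta_{k-1}\}\,d\Pi .$$

Both integrals can be estimated by sample means, without estimating a conditional density.

A dyadic cube of level $J\ge0$ is a half-open cube of the grid $2^{-J}\mathbb Z^n$. Let $\mathcal H=\{h^1,h^2,\dots\}$ list all certificates with $0\le h_k\le1$ whose components are finite rational combinations of indicators of dyadic cubes.

**Lemma 1.** *Let $\mathcal S\in\mathfrak M_C$.*

*(a) Every flow and every certificate satisfy $\int h_k\,d\mu^Q\ge B(h)$.*

*(b) For bounded Borel $\varphi$, $\ \min_Q\int\varphi\,d\mu^Q=\sup\{B(h):h_k=\varphi\}$.*

*(c) For every $\varepsilon>0$, some $h\in\mathcal H$ has $B(h)>1-\alpha$ and $\int h_k\le\Gamma_\alpha+\varepsilon$.*

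*Proof.* See Appendix A. ∎

### 3.2 Certificate-based probabilistic reachable sets

**Algorithm 1.**

1. For $\ell\le N$, compute $\widehat B(h^\ell)$ by replacing $\mu_0$ and $\Pi$ with their empirical laws. Set
$$e_\ell=(2+2C)\max_j\sup|h^\ell_j|\;\sqrt{\frac{\log(2^{\ell+1}/\delta)}{2N}}+\frac1\delta\sqrt{\frac{8C}{N}} .$$
2. Among the certificates with $\widehat B(h^\ell)-e_\ell\ge1-\alpha$, choose $h$ with the least $\int h_k$. If there is none, return $\mathbb R^n$.
3. Let $J\ge N$ be the least level at which $h_k$ is constant on each cube and the $N$ observed successors lie in distinct cubes. Keep each cube of level $J$ independently, with probability equal to the value of $h_k$ on it.
4. Return a set $\{q\le1\}$, with $q$ a sum of squares, that contains the kept cubes and exceeds their volume by at most $1/N$.

The output has the form used in [1], but its degree is not fixed in advance.

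To show that no procedure does better, we construct models whose states follow a given flow while their data resemble those of $\mathcal S$. Given a flow $Q$, let $\kappa_j(\cdot|x)$ be the conditional law of $w$ under $Q_j$. Write the unused capacity as

$$R:=\frac{C\Pi-\sum_jQ_j}{C-k}=\rho\otimes\kappa_* ,$$

where $\rho$ is a law of contexts with $x$-marginal $\rho_x$. Choose versions of $\kappa_j,\kappa_*$ whose successor laws $P_j,P_*$ all have densities. This is possible because $Q_j,R\ll\Pi$.

For $\eta>0$, let $\omega(\sigma):=\sup_u\sigma\{x:|x-u|<3\eta\}$ and

$$\gamma(\eta):=\max\Big\{\omega(\mu_0),\ \omega(\rho_x),\ \max_j\int\omega\big(P_j(\cdot|x)\big)\,dQ_j\Big\}.$$

**Lemma 2.** *For each $\eta>0$ there is a family of models in $\mathfrak M_C$, constructed in Appendix B, with the following property. Every procedure valid on that family satisfies, for all $L\in\mathbb N$ and $t>0$,*

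$$\Pr\nolimits_{\mathcal S}\{\mu^Q(\widehat V)<1-\alpha-2t\}\le\delta+2e^{-2Lt^2}+K_0(N+L)\sqrt{\gamma(\eta)},\tag{2}$$

*where $K_0$ depends only on $n$ and $k$.*

*Proof.* See Appendix B. ∎

**Theorem 1.** *Let $\mathcal S\in\mathfrak M_C$.*

*(a) For every $N$, a procedure valid on $\mathfrak M_C$ satisfies $\Pr_{\mathcal S}\{\mu^Q(\widehat V)\ge1-\alpha\}\ge1-\delta$ for each flow $Q$. Consequently,*

$$\Pr\nolimits_{\mathcal S}\{\operatorname{vol}\widehat V\ge\Gamma_\alpha(\mathcal S)\}\ge1-\delta .$$

*(b) Algorithm 1 is valid on $\mathfrak M_C$ for every $N$. For every $\varepsilon>0$, its output satisfies*

$$\Pr\nolimits_{\mathcal S}\{\operatorname{vol}\widehat V\le\Gamma_\alpha(\mathcal S)+\varepsilon\}\to1\qquad(N\to\infty).$$

*Proof.* See Appendix C. ∎

The lower bound holds at every model, including smooth ones whose disturbances do not depend on the context. It does not preclude consistency at a fixed model, which is the subject of the convergence results in [1]. It does show that a method whose volume converges to $m_\alpha(\mu_k)$ at even one model with $m_\alpha(\mu_k)<\Gamma_\alpha$ fails to be valid on $\mathfrak M_C$ for all large $N$.

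**Remark 2.** Call the disturbance *additive* if $f(x,w)=g(x)+w$ and $\mathcal W=\mathbb R^n$. In this case, part (a) holds even if validity is required only when $\Pi$ has a continuous positive density, as assumed in [1]. This is also proved in Appendix C.

### 3.3 Tubes and the least favourable law

Suppose that $v_0,\dots,v_{k-1}$ are distinct, as happens when the context records the time. For a Borel set $V$, let

$$\operatorname{cut}(V):=\inf\Big\{\mu_0(V_0^c)+C\sum_{j=0}^{k-1}\Pi\{v=v_j,\ x\in V_j,\ y\notin V_{j+1}\}\Big\},$$

where the infimum is over all tubes of Borel sets $V_0,\dots,V_k$ with $V_k=V$. This is the elementary union bound: a trajectory that misses $V$ must start outside the tube or leave it at some step.

**Theorem 2.** *Let $\mathcal S\in\mathfrak M_C$ and let $v_0,\dots,v_{k-1}$ be distinct.*

*(a) For every Borel set $V$, $\ \max_Q\mu^Q(V^c)=\operatorname{cut}(V)$.*

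*(b) There is a flow whose terminal law $\mu^*$, with density $p^*$, satisfies*

$$\Gamma_\alpha(\mathcal S)=m_\alpha(\mu^*)\quad\text{for all }\alpha\in(0,1),$$

$$\operatorname{cut}(\{p^*>t\})=\mu^*\{p^*\le t\}\quad\text{for all }t>0 .$$

*Proof.* See Appendix D. ∎

By Theorems 1(a) and 2(a), a valid procedure returns a given set with $\operatorname{cut}(V)>\alpha$ with probability at most $\delta$. In this sense the union bound cannot be improved. The smallest certifiable volumes are those of the highest-density regions of $\mu^*$, which takes the place of $\mu_k$.

### 3.4 A sharp threshold for Lipschitz dependence on the context

Let the disturbance be additive, and let the environment sequence be arbitrary. Let $\mathfrak M_{C,\Lambda}$ consist of the models in $\mathfrak M_C$ with

$$\|P(\cdot|x,v)-P(\cdot|x',v)\|\le\Lambda|x-x'|\qquad\text{for all }x,x',v.$$

With $X=[0,1]^n$, call a model *regular* if

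- $\mu_0$ and each $\nu(\cdot\times\{v\})$ are supported on $X$, with positive Lipschitz densities there;
- each $P(\cdot|x,v)$ is supported on $X$, with a density that is positive and Lipschitz on $X\times X$, and is extended to $x\notin X$ by projecting $x$ onto $X$;
- Assumption 2 holds with a constant smaller than $C$.

**Theorem 3.** *Let the disturbance be additive, let $\Lambda_N\to\infty$, and let $\varepsilon>0$.*

*(a) If $N/\Lambda_N^{n/2}\to0$, then any procedures valid on $\mathfrak M_{C,\Lambda_N}$ satisfy, at every regular $\mathcal S$,*

$$\liminf_{N\to\infty}\Pr\nolimits_{\mathcal S}\{\operatorname{vol}\widehat V\ge\Gamma_\alpha(\mathcal S)-\varepsilon\}\ge1-\delta .$$

*(b) If $N/\Lambda_N^{n/2}\to\infty$, there are procedures, valid on $\mathfrak M_{C,\Lambda_N}$ for every $N\ge2$, that satisfy, at every regular $\mathcal S$,*

$$\Pr\nolimits_{\mathcal S}\{\operatorname{vol}\widehat V\le m_\alpha(\mu_k)+\varepsilon\}\to1 .$$

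*Proof.* See Appendix E. ∎

Both limits are optimal. Algorithm 1 attains the first, and no set with the required coverage is smaller than the second. The threshold is the square root of the number of cubes of side $1/\Lambda$ in $X$. Thus the true minimum can be certified while almost all of those cubes contain no data.

The two limits differ at every regular model whose $\mu_k$ is not uniform on $X$. In that case $m:=m_\alpha(\mu_k)<1-\alpha$. Mixing the last transition with the uniform law on $X$, with a small weight $s$, gives a flow. Under its terminal law, every set of volume $m$ has mass at most $(1-s)(1-\alpha)+sm<1-\alpha$.

**Remark 3.** Suppose that *two* conditionally independent disturbances are recorded at each context. Then $m_\alpha(\mu_k)$ is attainable asymptotically at every model, by procedures valid on all of $\mathfrak M_C$. This follows from Baird's double sampling [15]; see the end of Appendix E.

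## 4 Examples

### 4.1 Description

**Random walk.** Let $x_{j+1}=x_j+w_j$ with $\mathcal W=(-1,1)$ and a single environment value. Let $x_0$ and the $w_j$ be independent and uniform on $(-1,1)$, and let $\nu$ be uniform on $[-k,k]$. Take any $C$ for which Assumption 2 holds, for example $C=k^2$ with $k\ge2$.

**Memoryless system.** Let $x_{j+1}=w_j$, where $x_0$ and the $w_j$ are independent with standard normal density $p$. Let $v_j=j$, and let $\nu$ be the product of $p$ and the uniform law on $\{0,\dots,k-1\}$. Take $C=ck$ with $c>1$.

### 4.2 Results and discussions

For the random walk, Chebyshev's inequality gives $m_\alpha(\mu_k)\le2\sqrt{(k+1)/(3\alpha)}$. It also gives $\mu_j([-\sqrt k,\sqrt k])\ge2/3$ for $j<k$, so Assumption 2 forces $C\ge\frac23k^{3/2}$. Hence $C\Pi$ has density at least $\sqrt k/6$ on $[-k,k]\times(-1,1)$.

Put $\epsilon=3(2+\log k)/\sqrt k$, and take $k$ so large that $\epsilon\le1/2$. Draw a drift $s$ uniformly from $(-1+\epsilon,1-\epsilon)$, and use the disturbances $w_j=s+\epsilon u_j$ with $u_j$ independent and uniform on $(-1,1)$. Let $Q_j$ be the resulting law of $(x_j,w_j)$.

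The density of $x_0$ is $1/2$. For $j\ge1$, the density of $x_j$ is at most $1/(2j(1-\epsilon))\le1/j$. The conditional density of $w_j$ given $x_j$ is at most $1/(2\epsilon)$. So $\sum_jQ_j$ has density at most $(2+\log k)/(2\epsilon)=\sqrt k/6$, and $Q$ is a flow. The density bound for $x_k$, and the fact that every terminal law lives on $[-k-1,k+1]$, give

$$2(1-\alpha)(1-\epsilon)k\le\Gamma_\alpha\le2(1-\alpha)(k+1).$$

Thus the certifiable length grows linearly in $k$, for every admissible $C$ and any amount of data. To first order, it equals the length of the worst-case reachable interval with a fraction $\alpha$ removed.

For the memoryless system, the terminal densities are exactly the probability densities $r\le cp$: take the last transition to have density $p(x)r(y)$. Choose $t$ so that $p^*=\min\{cp,t\}$ has mass one. This density minimizes $\int(r-s)_+$ for every $s>0$, so it is least favourable by (1).

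Put $\alpha_0=c\int_{\{cp<t\}}p$. For $\alpha\le\alpha_0$ we obtain $\Gamma_\alpha=m_{\alpha/c}(p)$, so certification only divides the risk level by $c$. For $\alpha>\alpha_0$ we obtain $\Gamma_\alpha=(1-\alpha)/t$. This is smaller than $m_{\alpha/c}(p)$, the least volume of a fixed set that is safe for all flows, and it explains the randomization in Algorithm 1.

## 5 Conclusions

Under Assumptions 1 and 2, the smallest reachable set certifiable from one-step contextual data has the flow volume $\Gamma_\alpha$. This can exceed the true minimum by an unbounded factor. For additive disturbances and regular models, a known Lipschitz constant removes the gap at sample sizes beyond order $\Lambda^{n/2}$, and does not reduce it below that order. The results concern information, and we make no claim of computational efficiency. The optimal volume for $N$ comparable to $\Lambda^{n/2}$, and for a fixed polynomial degree, remains open.

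## Appendix A. Proof of Lemma 1

We use the following case of Sion's theorem [16]. Let $\mathcal K$ and $\mathcal G$ be convex subsets of topological vector spaces, with $\mathcal K$ compact. If $\mathcal L:\mathcal K\times\mathcal G\to\mathbb R$ is affine and continuous in each variable, then $\min_{\mathcal K}\sup_{\mathcal G}\mathcal L=\sup_{\mathcal G}\min_{\mathcal K}\mathcal L$.

(a) The marginal conditions give

$$\int h_k\,d\mu^Q=\int h_0\,d\mu_0-\sum_j\int\Delta_j\,dQ_j.\tag{3}$$

Bound each $\Delta_j$ by $\max\{0,\Delta_0,\dots,\Delta_{k-1}\}$ and use $\sum_jQ_j\le C\Pi$.

(b) Let $\mathcal K$ be the set of $r\in L^2(\Pi)^k$ with $r_j\ge0$, $r_j=0$ off $\{v=v_j\}$, and $\sum_jr_j\le C$. It is convex and weakly compact. Give the certificates with $h_k=\varphi$ the supremum norm, and put

$$\mathcal L(r,h)=\int h_0\,d\mu_0-\sum_j\int r_j\Delta_j\,d\Pi .$$

Pointwise minimization gives $\min_r\mathcal L=B(h)$. If the measures $Q_j=r_j\Pi$ violate a marginal condition, then $\sup_h\mathcal L=+\infty$. Otherwise they form a flow, and $\mathcal L=\int\varphi\,d\mu^Q$ by (3). Sion's theorem gives (b). The flows form a weakly closed, hence weakly compact, convex subset of $\mathcal K$.

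(c) Let $\Phi$ be the set of Borel $\varphi$ with $0\le\varphi\le1$ and $\int\varphi\le\Gamma_\alpha+\varepsilon/2$. For each flow, slightly enlarging a minimum-volume set shows that $\sup_\Phi\int\varphi\,d\mu^Q>1-\alpha$. This supremum is weakly lower semicontinuous in $Q$, so its minimum also exceeds $1-\alpha$.

By Sion's theorem and (b), some certificate has $h_k\in\Phi$ and $B(h)>1-\alpha$. Approximate it boundedly and almost everywhere by members of $\mathcal H$, with the last component also converging in $L^1$. By Assumption 1 and dominated convergence, the values of $B$ converge. ∎

## Appendix B. Proof of Lemma 2

The construction stores the time index in the fine position of the state.

**Step 1: random labels.** Tile $\mathbb R^n$ by cubes of side $\eta$. Give the cubes independent marks, uniform on $\{0,\dots,k-1,*\}$. For each mark $j$, let $E_j$ be the union of the cubes whose whole block of $3^n$ neighbouring cubes, including the cube itself, has mark $j$. Distinct sets $E_j$ are at distance at least $\eta$.

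Put $A=(k+1)^{3^n}$ and $a_j=A\mathbb 1_{E_j}$. Then $\mathbb E\,a_j(x)=1$ for all $x$. Points at distance at least $3\eta$ have disjoint blocks.

The functions $\chi_j(x)=(1-2\operatorname{dist}(x,E_j)/\eta)_+$ are $(2/\eta)$-Lipschitz. Each equals one on its own $E_j$, and at most one is positive at any point.

**Step 2: the models.** For a probability measure $\sigma$ and a function $0\le a\le A$, let $Z=\int a\,d\sigma$ and

$$\sigma^a:=\frac{a\,\sigma}{\max\{Z,1\}}+(1-Z)_+\,\sigma .$$

This is a probability measure, and $\sigma^a\ll\sigma$. When $\sigma$ is replaced by $\sigma'$, the first term changes in norm by at most $2A\|\sigma-\sigma'\|$ and the second by at most $(A+1)\|\sigma-\sigma'\|$. Therefore

$$\|\sigma^a-\sigma'^a\|\le4A\|\sigma-\sigma'\|.\tag{4}$$

For $j<k-1$, let $\tilde\kappa_j(\cdot|x)=\kappa_j(\cdot|x)^{a}$ with $a(w)=a_{j+1}(f(x,w))$. Let $\tilde\kappa_{k-1}=\kappa_{k-1}$. Define $\mu_0'=\mu_0^{a_0}$ and

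$$\kappa'(\cdot|x,v)=\kappa_*(\cdot|x,v)+\sum_{j:\,v_j=v}\chi_j(x)\big(\tilde\kappa_j(\cdot|x)-\kappa_*(\cdot|x,v)\big).\tag{5}$$

Let $\mu_j'$ be the state laws generated by $\mu_0'$ and $\kappa'$. With $\rho'=\rho^{a_*}$, set

$$\nu'=\frac1C\sum_{j<k}\mu_j'\otimes\delta_{v_j}+\Big(1-\frac kC\Big)\rho'.\tag{6}$$

For every choice of marks, $\mathcal S'=(\mu_0',\nu',\kappa')$ belongs to $\mathfrak M_C$. These models form the family in the lemma.

**Step 3: a common way to generate the data.** Draw $2N+L$ independent trajectories of $\mathcal S'$ and $N$ independent spare transitions from $\rho'\otimes\kappa'$. Use them as follows.

- For $i\le N$, let $z_i$ be the $j$-th transition of trajectory $i$ with probability $1/C$ for each $j<k$. Otherwise let it be the $i$-th spare transition.
- Take the initial states of the next $N$ trajectories.
- Take the terminal states of the last $L$ trajectories as test points.

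By (6), this produces the data of $\mathcal S'$ and independent test points with law $\mu_k'$.

In the *ideal experiment*, apply the same rule to trajectories generated by $\mu_0,\kappa_0,\dots,\kappa_{k-1}$ and to spare transitions drawn from $R$. The $j$-th transition of such a trajectory has law $Q_j$. The result is the data of $\mathcal S$ and independent test points with law $\mu^Q$.

**Step 4: comparison.** List, in order of generation, the states at times $0,\dots,k-1$ of all trajectories and the states $x$ of the spare transitions. Call them $u_1,\dots,u_M$, so that $M\le3k(N+L)$.

Let $\sigma_i$ be the ideal conditional law of $u_i$ given the earlier points. It is $\mu_0$, $\rho_x$, or some $P_j(\cdot|u_{i-1})$. Hence $\omega(\sigma_i)$ has ideal expectation at most $\gamma=\gamma(\eta)$.

Let $a_{(i)}$ be $a_j$ if $u_i$ is a state at time $j$, and $a_*$ if it is spare. Put $Z_i=\int a_{(i)}\,d\sigma_i$ and $D=\prod_ia_{(i)}(u_i)$. Where $D>0$, every point lies in its own label set, so (5) reduces there to $\tilde\kappa_j$ or $\kappa_*$. Consequently, the law of all draws under $\mathcal S'$ dominates the ideal law multiplied by

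$$\frac{D}{\prod_i\max\{Z_i,1\}}\ \ge\ D\Big(1-\sum_i(Z_i-1)_+\Big).\tag{7}$$

In the ideal experiment, the points are pairwise at least $3\eta$ apart except with probability at most $M^2\gamma$. Fix such separated points and average over the marks. Independence gives $\mathbb ED=1$.

Split $Z_i=Z_i^{\rm near}+Z_i^{\rm far}$, where the first part integrates over the points at distance less than $3\eta$ from some $u_l$. Then $Z_i^{\rm near}\le AM\omega(\sigma_i)$. The part $Z_i^{\rm far}$ is independent of $D$ and has mean at most one. Its variance is at most $A\omega(\sigma_i)$, because the covariance of $a_{(i)}$ at two points is at most $A$ and vanishes at distance $3\eta$ or more. Thus

$$\mathbb E\big[D(Z_i-1)_+\big]\le AM\omega(\sigma_i)+\sqrt{A\omega(\sigma_i)} .$$

Now integrate (7) under the ideal law and apply Jensen's inequality. The ideal probability of any event exceeds its average probability under $\mathcal S'$ by at most

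$$\min\big\{1,\ (1+A)M^2\gamma+M\sqrt{A\gamma}\big\}\le3AM\sqrt\gamma\le9kA(N+L)\sqrt\gamma .$$

The same holds for events that involve independent random numbers.

**Step 5: conclusion.** Let $F$ be the fraction of test points in $\widehat V$. Hoeffding's inequality [17] bounds each one-sided deviation $t$ of a mean of $L$ independent $[0,1]$-valued variables by $e^{-2Lt^2}$. By validity, $\Pr\{F<1-\alpha-t\}\le\delta+e^{-2Lt^2}$ under every $\mathcal S'$. In the ideal experiment,

$$\Pr\{\mu^Q(\widehat V)<1-\alpha-2t\}\le\Pr\{F<1-\alpha-t\}+e^{-2Lt^2}.$$

Step 4 gives (2) with $K_0=9kA$. ∎

## Appendix C. Proof of Theorem 1 and Remark 2

**Part (a).** By absolute continuity and dominated convergence, $\gamma(\eta)\to0$ as $\eta\to0$. In (2), let $\eta\to0$, then $L\to\infty$, then $t\to0$. This gives $\Pr_{\mathcal S}\{\mu^Q(\widehat V)<1-\alpha\}\le\delta$, and hence $\Pr_{\mathcal S}\{\operatorname{vol}\widehat V<m_\alpha(\mu^Q)\}\le\delta$. Take flows along which $m_\alpha(\mu^Q)$ increases to $\Gamma_\alpha$.

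**Part (b), construction.** The level $J$ is almost surely finite because $\lambda$ has a density. For step 4, let $Y$ be the closure of the union of the kept cubes. Choose an open $U\supset Y$ with $\operatorname{vol}(U\setminus Y)\le1/N$, and choose $R_0>0$ with $\|x\|_2\le R_0/2$ on $Y$.

By Weierstrass approximation, there is a polynomial $s$ with $|s|\le1/2$ on $Y$ and $|s|>1$ on $\{\|x\|_2\le R_0\}\setminus U$. Then $q=s^2+\|x\|_2^2/R_0^2$ is a sum of squares, and $Y\subset\{q\le1\}\subset U$.

**Part (b), validity.** There are three sources of failure.

First, by Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$ every $\widehat B(h^\ell)-B(h^\ell)$ is at most the first term of $e_\ell$. By Lemma 1(a), the selected certificate then satisfies

$$\int h_k\,d\mu_k\ge1-\alpha+\delta^{-1}\sqrt{8C/N}.$$

Second, call a dyadic cube heavy if its $\lambda$-mass exceeds $8/(\delta N)$. If heavy cubes exist, fix one, $I$, of the largest possible level $J^*$. This level is finite by absolute continuity. If $J\le J^*$, the number $n_I$ of observed successors in $I$ is at most one. This has probability at most

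$$2\,\mathbb E(1+n_I)^{-1}\le\frac{2}{N\lambda(I)}\le\frac\delta4 .$$

Outside this event, every cube of level $J$ has $\mu_k$-mass at most $8C/(\delta N)$, since $\mu_k\le C\lambda$.

Third, condition on data for which neither failure occurs. The $\mu_k$-mass of the kept cubes has mean $\int h_k\,d\mu_k$ and variance at most $2C/(\delta N)$. By Chebyshev's inequality, it is below $1-\alpha$ with probability at most $\delta/4$. The three failure probabilities sum to $\delta$.

**Part (b), volume.** The certificate of Lemma 1(c) passes the test in step 2 with probability tending to one. In that case the selected one has $\int h_k\le\Gamma_\alpha+\varepsilon$. Given the data, the kept volume has mean $\int h_k$ and variance at most $2^{-nN}\int h_k$. Step 4 adds at most $1/N$. Since $\varepsilon$ is arbitrary, (b) follows. ∎

**Proof of Remark 2.** Write $\nu$ in the form (6), with the true state laws and a remainder $\rho$. Approximate $\mu_0$ and $\rho$ in total variation by laws with continuous positive densities. Approximate the density of $P$ in $L^1(\nu\otimes dy)$ by a bounded, continuous, positive transition density $P''$, for example a finite Gaussian mixture with weights continuous in $x$.

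Define the new context law by (6). The new model belongs to $\mathfrak M_C$, and its data law has a continuous positive density. Moreover,

$$\|\mu_j''-\mu_j\|\le\|\mu_0''-\mu_0\|+C\int\|P''(\cdot|\xi)-P(\cdot|\xi)\|\,d\nu .$$

So the data laws and terminal laws converge in total variation. For fixed $N$, validity on the approximating models gives $\Pr_{\mathcal S}\{\mu_k(\widehat V)<1-\alpha-t\}\le\delta$ for all $t>0$. The procedure is therefore valid on $\mathfrak M_C$. ∎

## Appendix D. Proof of Theorem 2

Since the $v_j$ are distinct, $\max\{0,\Delta_0,\dots,\Delta_{k-1}\}=\sum_j(\Delta_j)_+$. For the indicators of a tube, $1-B$ is exactly the expression minimized in $\operatorname{cut}$. Lemma 1(a) therefore gives, for every flow,

$$\mu^Q(V)\ge1-\operatorname{cut}(V).\tag{8}$$

Let $0\le\varphi\le1$, and let $h$ be a certificate with $h_k=\varphi$. Let $h^{[s]}$ be the tuple of indicators of the sets $\{h_j>s\}$. The identity $(a-b)_+=\int\mathbb 1\{a>s\ge b\}\,ds$ gives

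$$B(h)=\int_{\mathbb R}\big(B(h^{[s]})-\mathbb 1\{s<0\}\big)\,ds .$$

For $s<0$ the integrand is nonpositive. For $s\ge1$ it is nonpositive by Lemma 1(a), because the last set of the tube is empty. For $0\le s<1$ it is at most $1-\operatorname{cut}(\{\varphi>s\})$. Combining this with Lemma 1(b) and (8), we obtain

$$\min_Q\int\varphi\,d\mu^Q=\int_0^1\big(1-\operatorname{cut}(\{\varphi>s\})\big)\,ds.\tag{9}$$

Taking $\varphi=\mathbb 1_V$ proves (a).

For (b), let $\Psi(u)=u-\log(1+u)$, so that $\Psi'(u)=u/(1+u)\in[0,1)$. The terminal densities are the image of the flows under a bounded linear map into $L^1(\mathbb R^n)$. They therefore form a weakly compact convex set. The functional $p\mapsto\int\Psi(p)$ is convex and $L^1$-continuous on this set, so it has a minimizer $p^*$.

Differentiating along segments gives $\int\Psi'(p^*)(p-p^*)\ge0$ for every terminal density $p$. Thus $\mu^*$ attains the minimum in (9) for $\varphi=\Psi'(p^*)$. Since $\Psi'$ is strictly increasing, (8) and (9) imply that, for almost every $t>0$,

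$$\mu^*\{p^*>t\}=1-\operatorname{cut}(\{p^*>t\})\le\mu^Q\{p^*>t\}\qquad\text{for all }Q .$$

Taking limits from the right extends the inequality between the outer terms to every $t>0$. Part (a) then gives the cut identity for every $t>0$.

Finally, if $p$ is the density of $\mu^Q$, then

$$\int(p-t)_+\ge\mu^Q\{p^*>t\}-t\operatorname{vol}\{p^*>t\}\ge\int(p^*-t)_+ .$$

By (1), $m_\alpha(\mu^Q)\le m_\alpha(\mu^*)$ for every $\alpha$. ∎

## Appendix E. Proof of Theorem 3 and Remark 3

### E.1 Below the threshold

Since the disturbance is additive, we may describe a transition by $(x,v,y)$. We first show that every flow can be replaced, with an arbitrarily small change of its terminal law in total variation, by one whose kernels $P_j,P_*$ have bounded densities and are Lipschitz in $x$.

Mix $Q$ with a small multiple of the true flow. By regularity, the result satisfies $\sum_jQ_j\le C_1\Pi$ with $C_1<C$.

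Let $H_\tau$ be the Neumann heat kernel on $X$. It is smooth, positive, symmetric and stochastic. As $\tau\to0$, $H_\tau p\to p$ in $L^1$, and uniformly if $p$ is continuous. Apply $H_\tau$ to both variables $x,y$ of each $Q_j$, and call the result $Q_j^\tau$. Consecutive marginals still agree, and the initial law becomes $H_\tau\mu_0$. Positivity and continuity of the densities give

$$\sum_jQ_j^\tau\le(1+o(1))C_1\Pi,\qquad\mu_0\le(1+o(1))H_\tau\mu_0 .$$

Run the conditional kernels of the $Q_j^\tau$ from $\mu_0$, and let $Q_j'$ be the resulting transition laws. Then $Q_j'\le(1+o(1))Q_j^\tau$. For small $\tau$, $Q'$ is therefore a flow with $\sum_jQ_j'\le C_2\Pi$ for some $C_2<C$. Also $\|\mu^{Q'}-\mu^Q\|\to0$ as $\tau\to0$.

The densities of the $Q_j'$ and of the remainder $R$ are positive and Lipschitz on $X\times X$, and so are their conditional densities. Extend the kernels to $x\notin X$ by projection. This proves the claim.

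Apply Lemma 2 to $Q'$. The bounded densities give $\gamma(\eta)=O(\eta^n)$. The successor law of $\tilde\kappa_j(\cdot|x)$ is $P_j(\cdot|x)^{a_{j+1}}$ for $j<k-1$. By (4) and (5), all models of the family therefore belong to $\mathfrak M_{C,K/\eta}$ for $\eta\le1$, with $K$ independent of $\eta$ and of the marks.

Take $\eta=K/\Lambda_N$. For fixed $L$, the last term of (2) is $O(N\Lambda_N^{-n/2})$ and tends to zero. Letting $L\to\infty$ afterwards gives

$$\limsup_N\Pr\nolimits_{\mathcal S}\{\mu^{Q'}(\widehat V)<1-\alpha-2t\}\le\delta .$$

Given any flow $Q$, choose $Q'$ with $\|\mu^{Q'}-\mu^Q\|\le t$. Then $\operatorname{vol}\widehat V\ge m_{\alpha+3t}(\mu^Q)$ with probability at least $1-\delta-o(1)$. Choose $Q$ nearly optimal and then $t$ small. Continuity of (1) proves (a). ∎

### E.2 Above the threshold

The procedure checks a certificate on pairs of nearby contexts, in the spirit of [8]. Choose a dyadic side length $\eta=\eta_N$ with $\Lambda_N\eta\to0$ and $N^2\eta^n\to\infty$. This is possible by hypothesis.

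**Step 1: a bound on the coverage.** Consider $h\in\mathcal H$ whose components take values in $[0,1]$ and are constant on the dyadic cubes $I$ of side $\eta$. Suppose also that $h_k=\mathbb 1_V$. Put

$$b_j(\xi)=\int\Delta_j\,d\kappa(\cdot|\xi),\qquad\beta_{j,I}=\int_{I\times\mathscr V}b_j\,d\nu,\qquad\theta_j=\sum_I\beta_{j,I}^2 .$$

Identity (3) for the true flow, together with Assumption 2, gives

$$\mu_k(V)\ge\int h_0\,d\mu_0-C\sum_j\int(b_j)_+\,d\nu.\tag{10}$$

In $\mathfrak M_{C,\Lambda_N}$, the function $b_j(\cdot,v_j)$ oscillates by at most $\Lambda_N\eta$ on each cube. It is nonpositive outside $\{h_j>0\}$, a set consisting of $s_j\eta^{-n}$ cubes, where $s_j=\operatorname{vol}\{h_j>0\}$. The Cauchy–Schwarz inequality gives

$$\int(b_j)_+\,d\nu\le\Lambda_N\eta+\sqrt{s_j\eta^{-n}\theta_j}.\tag{11}$$

**Step 2: estimating $\theta_j$.** Write $i\sim i'$ if $i\ne i'$ and the states of $z_i$ and $z_{i'}$ lie in the same cube. Summing over ordered pairs, define

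$$T_j=\frac1{N(N-1)}\sum_{i\sim i'}\Delta_j(z_i)\Delta_j(z_{i'}),\qquad T_\circ=\frac1{N(N-1)}\sum_{i\sim i'}1 .$$

Their means are $\theta_j$ and $\theta_\circ=\sum_I\nu(I\times\mathscr V)^2$.

A U-statistic of order two has variance at most $4\zeta_1/N+4\zeta_2/N^2$. Here $\zeta_2$ is the second moment of its kernel, and $\zeta_1$ is that of the kernel's conditional mean given one argument. Since $|\Delta_j|\le1$,

$$\zeta_2\le\theta_\circ,\qquad\zeta_1\le\sum_I\nu(I\times\mathscr V)\beta_{j,I}^2\le\sqrt{\theta_\circ}\,\theta_j .$$

Put $u=\sqrt{\theta_\circ}/N$. By Chebyshev's inequality, with probability at least $1-\delta'$,

$$|T_j-\theta_j|\le2\sqrt{(u\theta_j+u^2)/\delta'}\le\theta_j/2+4u/\delta'.\tag{12}$$

The same bound holds for $T_\circ$ and $\theta_\circ$. Write $d=8/(N\delta')$. On these events, $\theta_\circ\le2T_\circ+d\sqrt{\theta_\circ}$, so $\sqrt{\theta_\circ}\le\sqrt{2T_\circ}+d$. It follows that

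$$\theta_j\le\bar\theta_j:=2(T_j)_++d\big(\sqrt{2T_\circ}+d\big).$$

**Step 3: the procedure.** For each $h=h^\ell$ with $\ell\le N$ that has the form in Step 1, put $\delta'=2^{-\ell}\delta/(k+2)$. Let $\widehat\mu_0$ be the empirical initial law. Accept $h$ if

$$\int h_0\,d\widehat\mu_0-\sqrt{\frac{\log(1/\delta')}{2N}}-C\sum_j\Big(\Lambda_N\eta+\sqrt{s_j\eta^{-n}\bar\theta_j}\Big)\ge1-\alpha .$$

Return the accepted $V$ of least volume, or $\mathbb R^n$ if there is none. It may be enclosed in a polynomial sublevel set as in Algorithm 1. Each candidate uses $k+2$ events of failure probability $\delta'$. Validity follows from (10)–(12), Hoeffding's inequality and a union bound.

**Step 4: the volume.** At a regular model, the $x$-marginal of $\nu$ has density at most some $K_1$. Hence $\theta_\circ\le K_1\eta^n$ and $\theta_j\le K_1\eta^n\int b_j^2\,d\nu$. For a fixed candidate, (12), Markov's inequality for $T_\circ$, and $N^2\eta^n\to\infty$ give

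$$\eta^{-n}\bar\theta_j\le3K_1\int b_j^2\,d\nu+o_{\Pr}(1).$$

Choose a finite union of dyadic cubes $V\subset X$ with $\mu_k(V)>1-\alpha$ and $\operatorname{vol}V\le m_\alpha(\mu_k)+\varepsilon$. The functions $h_j(x)=\mathbb 1_X(x)\Pr\{x_k\in V\mid x_j=x\}$ have $b_j=0$ $\nu$-almost everywhere, and $\int h_0\,d\mu_0=\mu_k(V)$.

Approximate $h_0,\dots,h_{k-1}$ almost everywhere by $[0,1]$-valued rational dyadic step functions supported in $X$. Then $s_j\le1$ and $\int b_j^2\,d\nu\to0$. A sufficiently close approximation is a fixed candidate that is accepted with probability tending to one. This proves (b). ∎

### E.3 Two disturbances at each context

Suppose that $w,w'$ are conditionally independent draws at the context $\xi$. Then $\Delta_j(\xi,w)\Delta_j(\xi,w')$ lies in $[-1,1]$ and has mean $\int b_j^2\,d\nu$.

In (10), use $\int(b_j)_+\,d\nu\le(\int b_j^2\,d\nu)^{1/2}$ and a Hoeffding upper bound for this mean. The selection rule of Step 3 is then valid on $\mathfrak M_C$, for general $f$ and without a Lipschitz bound. The approximation in Step 4, without the restriction to $X$, shows that its volume is at most $m_\alpha(\mu_k)+\varepsilon$ with probability tending to one at every model. ∎
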